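\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AS}{\texttt{AS-$\ell_1$}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sgn}

\begin{document}

\title{Warm starts over the $\ell_1$-ball: worst-case drift and iteration count of an active-set projected gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a convex problem with $L$-Lipschitz gradient, the projected gradient method with stepsize $1/L$ never moves away from a solution, and its error after $k$ iterations is at most $Lr^2/(2k)$, where $r$ is the initial distance. We determine how much of this holds for the active-set method of Cristofari, De Santis, Lucidi and Rinaldi over the $\ell_1$-ball of $\R^n$. With $r$ measured in the $\ell_1$-norm, and for large $n$ and $t$, its worst-case number of iterations to reach the error $e^{-t}Lr^2$ is $\exp(\Theta(t+n^{1/3}t^{2/3}))$. The constants depend on the fixed parameters of the method. The lower bound is attained on LASSO problems with a unique solution, for every admissible active-set parameter and every stepsize rule within fixed safeguards. The cause is a drift of the iterates, whose distance from the solution can grow by a factor $2^{\Omega(n)}$. The hard instances are warm starts: $r$ is much smaller than the radius of the ball.
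\end{abstract}

\section{Introduction}
Let $\varphi\colon\R^n\to\R$ be a convex function whose gradient is $L$-Lipschitz in the Euclidean norm $\norm{\cdot}$, and let $\tau>0$. We consider
\begin{equation}\label{prob}
\min\{\varphi(x)\colon \norm{x}_1\le\tau\},
\end{equation}
and we denote a solution by $x^*$ and the optimal value by $\varphi^*$. The main example is the \textit{LASSO problem}, in which $\varphi(x)=\norm{Ax-b}^2$.

Such problems are often solved repeatedly with slightly different data, each run starting from the previous solution. The projected gradient method with stepsize $1/L$ is guaranteed to profit from a good starting point, since its iterates satisfy~\cite{BT,BD}
\begin{equation}\label{pg}
\norm{x^k-x^*}\le\norm{x^0-x^*},\qquad
\varphi(x^k)-\varphi^*\le\frac{L\norm{x^0-x^*}^2}{2k}.
\end{equation}

Cristofari, De Santis, Lucidi and Rinaldi~\cite{CDLR}, building on their work on the simplex~\cite{CDLR20}, combined gradient projection with an estimate of the variables that vanish at the solution. Their algorithm, \AS, sets these variables to zero and takes a non-monotone projected gradient step in the others. They prove that the first operation does not increase the objective, that the estimate is exact near a strictly complementary stationary point, and that all limit points are stationary. We ask how close these guarantees can be brought to~\eqref{pg} in the convex case.

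The quantitative results on active sets that we are aware of address other questions. Upper bounds on identification times are given in~\cite{BRZ,NSH}. The lower bounds in~\cite{BDHM,DM} concern the classical active-set method, which generalizes the simplex method, on non-convex problems. The exponential bound in~\cite{MY} counts the pieces of the LASSO regularization path. Trajectories of gradient methods are bounded in~\cite{BD,GBR}, and non-convergent Frank--Wolfe iterates are constructed in~\cite{BCP}. We know of no earlier lower bound for \AS\ in terms of the initial distance.

Let $r=\norm{x^0-x^*}_1$. By~\eqref{pg}, projected gradient reaches the error $e^{-t}Lr^2$ within $\lceil e^t/2\rceil$ iterations, in any dimension. We prove that, for fixed algorithmic parameters and all sufficiently large $n$ and $t$, the worst-case number of iterations of \AS\ is
\begin{equation}\label{main}
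\exp\bigl(\Theta(t+n^{1/3}t^{2/3})\bigr).
\end{equation}
The upper bound holds for every convex $\varphi$ with $L$-Lipschitz gradient, and the lower bound holds for LASSO problems with a unique solution. Hence a fixed small accuracy, which projected gradient reaches in a bounded number of iterations, costs \AS\ $\exp(\Theta(n^{1/3}))$ iterations. For $t\le n$, formula~\eqref{main} also gives the largest value of $\norm{x^k-x^*}/r$ before this accuracy is reached. With $t=n$, the distance from the solution grows exponentially in $n$. Reducing the parameter of the estimate does not help. These results concern warm starts: in terms of the radius, \AS\ keeps the rate $O(L\tau^2/k)$ (Remark~\ref{rem:tau}).

Section~\ref{sec:est} recalls the estimate and bounds the mass that it can wrongly set to zero. Section~\ref{sec:alg} recalls the algorithm and proves the upper bound. Section~\ref{sec:low} constructs the LASSO instances, and Section~\ref{sec:conc} contains final comments.

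\section{The active-set estimate}\label{sec:est}
We assume from now on that $\tau=L=1$. The general case follows by replacing $\varphi(x)$ with $\varphi(\tau x)/(L\tau^2)$, which multiplies the stepsizes by $L$ and the parameter $\epsilon$ below by $L\tau^2$.

Given a feasible $x$ and $g=\nabla\varphi(x)$, the variables estimated active in~\cite{CDLR} are those in
\begin{equation}\label{est}
\cA(x)=\bigl\{i\colon \epsilon\,g^T(e_i+x)\le\min\{x_i,0\},\ \ \max\{x_i,0\}\le\epsilon\,g^T(e_i-x)\bigr\},
\end{equation}
where $e_i$ is the $i$th unit vector. The complement of $\cA(x)$ is $\cN(x)$. We keep the condition on $\epsilon$ imposed in~\cite[Assumption~2.6]{CDLR}.

\begin{assumption}\label{ass}
For a given constant $C>0$, we have $0<\epsilon\le 1/(n(2C+1))$.
\end{assumption}

\subsection{Descent property}
The following facts are Propositions~2.2, 2.5 and~2.7 of~\cite{CDLR}.

\begin{proposition}\label{prop:known}
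Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If $x_i^*\ne0$, then $\nabla\varphi(x^*)^T(\sign(x_i^*)e_i-x^*)=0$.
\item[(ii)] Let $x$ be feasible and non-stationary, and let $j$ maximize $|g_j|$. Then $j\in\cN(x)$, the point
\begin{equation}\label{tilde}
\tilde x=x-\sum_{i\in\cA(x)}x_ie_i-\sign(g_j)\Bigl(\sum_{i\in\cA(x)}|x_i|\Bigr)e_j
\end{equation}
is feasible, and $\varphi(\tilde x)\le\varphi(x)-C\norm{\tilde x-x}^2$.
\end{enumerate}
\end{proposition}

A single application of~\eqref{tilde} preserves the distance from $x^*$ up to a constant factor.

\begin{lemma}\label{lem:first}
In Proposition~\ref{prop:known}(ii), we have $\norm{\tilde x-x}_1\le6\norm{x-x^*}_1$.
\end{lemma}

\begin{proof}
Let $i\in\cA(x)$. If $x_ix_i^*\le0$, then $|x_i|\le|x_i-x_i^*|$. Otherwise put $w=\sign(x_i)e_i-x$. By Proposition~\ref{prop:known}(i) and optimality, $\nabla\varphi(x^*)^Tw=\nabla\varphi(x^*)^T(x^*-x)\le0$. Since $\norm w\le2$, it follows from~\eqref{est} that $|x_i|\le\epsilon g^Tw\le2\norm{x-x^*}/n$. Summing, we get $\sum_{i\in\cA(x)}|x_i|\le3\norm{x-x^*}_1$, and $\norm{\tilde x-x}_1$ is twice this sum.
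\end{proof}

\subsection{Wrongly estimated variables}
For $\rho\ge0$, define the non-decreasing function
\[
W(\rho)=\max\bigl\{\norm{x^*_Z}_1\colon Z\subseteq\{1,\dots,n\},\ \norm{x^*_Z}\le\rho\bigr\}.
\]
Since $\tilde x$ vanishes on $\cA(x)$, we have $\norm{x^*_{\cA(x)}}_1\le W(\norm{\tilde x-x^*})$. Clearly $W(\rho)\le\sqrt n\,\rho$. The next lemma shows that this bound cannot be nearly attained at many scales at once. It is the source of the exponent $1/3$ in~\eqref{main}.

\begin{lemma}\label{lem:scales}
Let $R_j=2^jR_0$ with $R_0>0$, and let $J\ge1$. Then
\[
\sum_{j=1}^J\frac{R_j}{R_j+W(R_j)}\ge\frac{J^2}{2J+6\sqrt{Jn}}.
\]
\end{lemma}

\begin{proof}
Order the variables so that $|x_1^*|\le\dots\le|x_n^*|$. Let $U_j$ be the longest initial segment of indices with $\norm{x^*_{U_j}}\le R_j$. Put $U_{-1}=\emptyset$ and $n_j=|U_j\setminus U_{j-1}|$. Then
\[
w_j:=\norm{x^*_{U_j}}_1\le\sum_{l=0}^j\sqrt{n_l}\,R_l.
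\]
We claim that $W(R_j)\le2w_j+R_j$. Let $\norm{x^*_Z}\le R_j$. If $Z\subseteq U_j$, there is nothing to prove. Otherwise, let $v$ be the smallest value of $|x_i^*|$ outside $U_j$. Then $0<v\le R_j$, and the maximality of $U_j$ gives $R_j^2<v(w_j+v)$. Therefore $\norm{x^*_{Z\setminus U_j}}_1\le R_j^2/v\le w_j+R_j$, which proves the claim. Consequently,
\[
\sum_{j=1}^J\frac{R_j+W(R_j)}{R_j}\le2J+4\sum_{l=0}^J\sqrt{n_l}\le2J+4\sqrt{(J+1)n}\le2J+6\sqrt{Jn}.
\]
The Cauchy--Schwarz inequality now gives the result.
\end{proof}

\section{The algorithm}\label{sec:alg}
The algorithm \AS\ uses constants $\gamma,\delta\in(0,1)$, a memory length $n_m\ge1$ and safeguards $0<\underline m\le\overline m<\infty$. It stops if $x^k$ is stationary. Otherwise, iteration $k$ is as follows.
\begin{enumerate}
\item Put $\cA^k=\cA(x^k)$ and obtain $\tilde x^k$ from $x^k$ by~\eqref{tilde}. Let $\tilde g^k=\nabla\varphi(\tilde x^k)$.
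\item Choose $m^k\in[\underline m,\overline m]$. Let $\hat x^k$ be the Euclidean projection of $\tilde x^k-m^k\tilde g^k$ onto $\{x\colon\norm x_1\le1,\ x_{\cA^k}=0\}$, and let $d^k=\hat x^k-\tilde x^k$.
\item Let $\bar\varphi^k=\max_{0\le i\le\min\{n_m,k\}}\varphi(\tilde x^{k-i})$. Set $x^{k+1}=\tilde x^k+\alpha^kd^k$, where $\alpha^k$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
\[
\varphi(\tilde x^k+\alpha d^k)\le\bar\varphi^k+\gamma\alpha(\tilde g^k)^Td^k.
\]
\end{enumerate}
If the algorithm stops at $x^k$, we put $x^l=\tilde x^l=\hat x^l=x^k$ and $\cA^l=\emptyset$ for $l\ge k$. The inequalities of this section remain valid with this convention.

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on $C,\gamma,\delta,n_m,\underline m,\overline m$. We also use the notation
\[
r=\norm{x^0-x^*}_1,\quad E_k=\varphi(\tilde x^k)-\varphi^*,\quad
\pi_k=-(\tilde g^k)^Td^k,\quad q_k=\norm{\tilde x^k-x^k},\quad M=n_m+1.
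\]

\subsection{Worst-case analysis}
We start with some standard estimates. The projection inequality gives $\norm{d^k}^2\le\overline m\,\pi_k$, and smoothness gives
\begin{equation}\label{smooth}
\varphi(\tilde x^k+\alpha d^k)\le\varphi(\tilde x^k)-\alpha\pi_k+\tfrac12\alpha^2\norm{d^k}^2.
\end{equation}
Hence $\alpha^k\ge\min\{1,2\delta(1-\gamma)/\overline m\}$. Taking $\alpha=\alpha^k$ and $\alpha=\min\{1,1/\overline m\}$ in~\eqref{smooth}, we obtain
\begin{equation}\label{basic}
\varphi(x^{k+1})\le\min\bigl\{\bar\varphi^k,\ \varphi(\tilde x^k)+\tfrac12\norm{d^k}^2\bigr\},\qquad \norm{d^k}^2\lesssim E_k.
\end{equation}
Let $v_k=(\pi_k+q_{k+1}^2)^{1/2}$. By Proposition~\ref{prop:known}(ii), there is a constant $a\gtrsim1$ such that
\begin{equation}\label{two}
E_{k+1}\le\bar\varphi^k-\varphi^*-av_k^2,\qquad E_{k+1}\le E_k+\overline m\,v_k^2.
\end{equation}
In particular, $\{\bar\varphi^k\}$ is non-increasing. The first lemma measures the effect of a wrong estimate.

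\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass} hold and let $\rho=\norm{\tilde x^k-x^*}$. Then
\[
E_k-\pi_k\le(\tilde g^k)^T(\hat x^k-x^*)\le
\Bigl(\frac{\norm{d^k}}{m^k}+q_k\Bigr)\bigl(\rho+2\norm{x^*_{\cA^k}}_1\bigr)-\frac{\norm{d^k}^2}{m^k}.
\]
\end{lemma}

\begin{proof}
The first inequality is convexity. For the second, let $g=\nabla\varphi(x^k)$, let $j$ be the index used in~\eqref{tilde}, and put
\[
w=\norm{x^*_{\cA^k}}_1,\qquad \bar x=x^*-\sum_{i\in\cA^k}x_i^*e_i-\sign(g_j)\,w\,e_j.
\]
Then $\bar x$ is feasible, it vanishes on $\cA^k$, and $\norm{\bar x-x^*}\le2w$. The choice of $j$ gives $g^T(\bar x-x^*)\le0$, so that $(\tilde g^k)^T(\bar x-x^*)\le2q_kw$. By the projection inequality,
\[
m^k(\tilde g^k)^T(\hat x^k-\bar x)\le(d^k)^T(\bar x-\hat x^k)\le\norm{d^k}(\rho+2w)-\norm{d^k}^2.
\]
Dividing by $m^k$ and adding the previous bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:start}
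Let Assumption~\ref{ass} hold. Then $\varphi(x^k)-\varphi^*\lesssim r^2$ for $k\ge1$, and $q_k+\norm{d^k}\lesssim r$ for $k\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first}, $q_0\le6r$ and $\norm{x^*_{\cA^0}}_1\le\norm{\tilde x^0-x^*}_1\le7r$. The optimality of $x^*$ gives
\[
(\tilde g^0)^T(\hat x^0-x^*)\ge(\tilde g^0-\nabla\varphi(x^*))^T(\hat x^0-x^*)\ge-7r(7r+\norm{d^0}).
\]
With Lemma~\ref{lem:key}, this yields $\norm{d^0}^2\lesssim r\norm{d^0}+r^2$. Thus $\norm{d^0}\lesssim r$ and $E_0-\pi_0\lesssim r^2$.

If $\alpha^0=1$, then $\varphi(x^1)-\varphi^*\lesssim r^2$ by~\eqref{smooth}. If the unit step is rejected, then~\eqref{smooth} implies $(1-\gamma)\pi_0\le\norm{d^0}^2/2$, and hence $\varphi(x^1)-\varphi^*\le E_0\lesssim r^2$.

By~\eqref{basic}, $\varphi(x^{k+1})-\varphi^*\lesssim\varphi(x^k)-\varphi^*$. This proves the first claim for $1\le k\le M$. For $k>M$, we use $\varphi(x^k)\le\bar\varphi^M=\max_{1\le i\le M}\varphi(\tilde x^i)$. The second claim for $k\ge1$ follows from the first, by Proposition~\ref{prop:known}(ii) and~\eqref{basic}.
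\end{proof}

To handle the non-monotone line search, we group the iterations. For $i\ge1$, let
\[
\Phi_i=\bar\varphi^{iM}-\varphi^*,\qquad\Delta_i=\Phi_i-\Phi_{i+2},\qquad
z^i=\tilde x^{iM+1},\qquad\rho_i=\norm{z^i-x^*}.
\]
The next proof is a quantitative form of the backward induction of~\cite{GLL}.

\begin{lemma}\label{lem:window}
Let Assumption~\ref{ass} hold. For every $i\ge1$,
\begin{equation}\label{window}
\norm{z^{i+1}-z^i}\lesssim\sqrt{\Delta_i},\qquad
\Phi_i\lesssim\sqrt{\Delta_i}\,\bigl(\sqrt{\Delta_i}+\rho_i+W(\rho_i)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Choose $l$ with $(i+1)M<l\le(i+2)M$ and $E_l=\Phi_{i+2}$. For $iM\le k<l$, the two inequalities in~\eqref{two} give
\[
av_k^2\le\Phi_i-E_{k+1},\qquad \Phi_i-E_k\le(1+\overline m/a)(\Phi_i-E_{k+1}).
\]
Going back from $l$ in at most $2M$ steps, we obtain $v_k^2\lesssim\Delta_i$ and $\Phi_i-E_k\lesssim\Delta_i$ for $iM\le k\le(i+1)M$. The first claim follows because $\norm{\tilde x^{k+1}-\tilde x^k}\lesssim v_k$. For the second, apply Lemma~\ref{lem:key} with $k=iM+1$, using $\pi_k\le v_k^2$, $\norm{d^k}\lesssim v_k$ and $q_k\le v_{k-1}$.
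\end{proof}

These lemmas yield the upper bound.

\begin{theorem}\label{th:upper}
Let $\varphi$ be convex with $1$-Lipschitz gradient, let Assumption~\ref{ass} hold, and let $t\ge1$. If an iterate of \AS\ satisfies $\varphi(x^k)-\varphi^*>e^{-t}r^2$, then
\[
k\le\exp\bigl(c_1(t+n^{1/3}t^{2/3})\bigr),\qquad
\norm{x^k-x^*}\le r\exp\bigl(c_1(t+n^{1/3}t^{2/3})\bigr),
\]
where $c_1$ depends only on $C,\gamma,\delta,n_m,\underline m,\overline m$.
\end{theorem}

\begin{proof}
Note that $r>0$. By Lemma~\ref{lem:start}, $\norm{x^k-x^*}\lesssim(k+1)r$, so it suffices to bound $k$. Let $I=\lfloor(k-1)/M\rfloor-1$. We may assume $I\ge2$. We have $\Phi_{I+1}>e^{-t}r^2$ and $\Phi_1\lesssim r^2$. With $\lambda_i=\Delta_i/\Phi_i$, it follows that
\begin{equation}\label{budget}
\sum_{i=1}^{I-1}\lambda_i\le\sum_{i=1}^{I-1}\ln\frac{\Phi_i}{\Phi_{i+2}}\le2\ln\frac{\Phi_1}{\Phi_{I+1}}\lesssim t.
\end{equation}
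Multiply the second inequality in~\eqref{window} by $\sqrt{\Delta_i}/\Phi_i$. Since $\lambda_i\sqrt{\Delta_i}\le\Delta_i/\sqrt{\Phi_i}\le2(\sqrt{\Phi_i}-\sqrt{\Phi_{i+2}})$, there is a constant $c\lesssim1$ such that
\begin{equation}\label{move}
\norm{z^{i+1}-z^i}\le c\bigl(\sqrt{\Phi_i}-\sqrt{\Phi_{i+2}}\bigr)+c\lambda_i\bigl(\rho_i+W(\rho_i)\bigr),\qquad 1\le i<I.
\end{equation}
By Lemma~\ref{lem:start}, we can choose $R_0\lesssim r$ with $R_0>\rho_1$, $R_0\ge8c\sqrt{\Phi_1}$ and $R_0\ge2\norm{z^{i+1}-z^i}$ for all $i$. Let $R_j=2^jR_0$, and let $J\ge0$ be the least integer such that $\rho_i<R_{J+1}$ for all $i\le I$.

Suppose that $J\ge1$. For $0\le j\le J$, let $i_j\le I$ be the first index with $\rho_{i_j}\ge R_j$. Then $\rho_{i_j}\le R_j+R_0/2$, so that $\rho_{i_j}-\rho_{i_{j-1}}\ge R_j/4$ for $j\ge1$. Sum~\eqref{move} over $i_{j-1}\le i<i_j$. The telescoping terms contribute at most $2c\sqrt{\Phi_1}\le R_j/8$, and $\rho_i<R_j$ in this range. Therefore
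\[
\sum_{i_{j-1}\le i<i_j}\lambda_i\ge\frac1{8c}\,\frac{R_j}{R_j+W(R_j)}.
\]
By~\eqref{budget} and Lemma~\ref{lem:scales}, $J^2\lesssim t(J+\sqrt{Jn})$. Thus, also when $J=0$,
\begin{equation}\label{Jbound}
J\lesssim t+n^{1/3}t^{2/3}.
\end{equation}
Finally, for $i<I$, inequality~\eqref{window} gives $\Phi_i\lesssim\sqrt{n\Delta_i}\,2^Jr$. Since $\Phi_i>e^{-t}r^2$, we get $\lambda_i\gtrsim e^{-t}/(n4^J)$. By~\eqref{budget}, $I\lesssim tn4^Je^t$, and~\eqref{Jbound} completes the proof.
\end{proof}

\begin{remark}\label{rem:tau}
Since $\rho_i\le2$, $W\le1$ and $\Delta_i\le\Phi_1\lesssim1$, inequality~\eqref{window} also gives $\Phi_i^2\lesssim\Delta_i$. Hence $1/\Phi_{i+2}-1/\Phi_i\gtrsim1$ whenever $\Phi_{i+2}>0$. In the original units, $\varphi(x^k)-\varphi^*\lesssim L\tau^2/k$ for all $k\ge1$.
\end{remark}

\section{Worst-case LASSO instances}\label{sec:low}
The estimate~\eqref{est} compares each partial derivative with the weighted average $g^Tx$. Near the vertex $e_1$, this average is close to $g_1$. A zero variable whose derivative is favorable, but only half as favorable as $g_1$, is therefore kept at zero.

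We start with one block of variables wrongly at zero. In compensating for it, the algorithm drives to zero a second block with almost twice the mass, then a third, and so on. A block of $p^2$ variables is emptied at the cost of a fraction $O(1/p)$ of the error. Thus $J$ blocks use about $Jp^2$ variables and reduce the error only by a factor $e^{O(J/p)}$. Solving $n\approx Jp^2$ and $t\approx J/p$ gives $J\approx n^{1/3}t^{2/3}$. We now make this precise.

\subsection{Construction of the instances}
In this section, $O(X)$ denotes a quantity whose absolute value is at most an absolute constant times $X$. We fix a sufficiently small absolute constant $\xi>0$; the constants in $O(\cdot)$ do not depend on it. Put
\[
\sigma=\min\Bigl\{\frac13,\frac{1-\gamma}{2\overline m}\Bigr\},\qquad\eta=\xi\sigma\underline m,
\]
and let $p,J,n$ be integers such that
\begin{equation}\label{sizes}
40000\le p\le J,\qquad 2Jp^2\le\eta n.
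\end{equation}
Let $p_j=\min\{p,(j+200)^2\}$ for $j\ge0$. Starting from $S_0=2^{-J}/(400n)$, $\theta_0=0$ and $f_1=\zeta S_0$, where $\zeta>0$, define for $j\ge1$
\[
\theta_j=\frac{1000\,S_{j-1}}{p_j},\quad
S_j=2S_{j-1}\Bigl(1-\frac{4000}{p_j}\Bigr),\quad
f_{j+1}=\frac{f_j}2\Bigl(1-\frac1{p_j}\Bigr),\quad
\omega_j=\frac{\eta}{(j+200)^6}.
\]
Since $40000\le p_j\le p_{j+1}\le1.1\,p_j$, we have, for $j\ge1$,
\begin{equation}\label{rel}
\begin{gathered}
\tfrac12S_{j-1}-\tfrac14S_j=2\theta_j,\qquad
\tfrac14f_j-\tfrac12f_{j+1}=\frac{f_j}{4p_j},\qquad
\sum_{l\ge1}\omega_lp_l^2\le\eta,\\
\theta_{j+1}\ge1.5\,\theta_j,\qquad \theta_j\le S_{j-1}/40,\qquad\theta_1\ge S_0/41.
\end{gathered}
\end{equation}
As $f_j\le2^{1-j}\zeta S_0$, there is a $\zeta_0\in(0,1/82]$, depending only on $\eta$, such that every $\zeta\le\zeta_0$ gives
\begin{equation}\label{small}
f_j\le\omega_j^2\theta_1\quad\text{for all }j\ge1,\qquad 120f_1\le\theta_1.
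\end{equation}
We take such a $\zeta$ and put $\beta_j=f_j/\omega_j$ and $\mu=\eta f_J/p$.

The $n$ variables are divided into four groups:
\begin{itemize}
\item the dominant variable $x_1$;
\item \textit{blocks} $B_0,\dots,B_{J-1}$, with $|B_j|=p_j^2$;
\item \textit{slack variables} $s_j,s_j'$, for $j=1,\dots,J$;
\item the set $\cR$ of all remaining variables.
\end{itemize}
By~\eqref{sizes}, at most $\eta n$ variables lie outside $\cR$, so $|\cR|\ge n/2$.

Let $x^*$ be the point of the unit simplex with $x_1^*=0.99$, entries $S_j/p_j^2$ on $B_j$, zero slack variables, and equal entries on $\cR$. Since $\sum_{j<J}S_j\le1/(400n)$, the entries on $\cR$ are at least $1/(200n)$. Define the affine functions
\begin{gather*}
y=x_1-x_1^*,\qquad D_j=S_j-\sum_{i\in B_j}x_i\quad(0\le j<J),\qquad D_J=0,\\
\ell_j=\tfrac12D_{j-1}-\tfrac14D_j-y,\qquad u_j=\omega_j\ell_j+s_j-s_j'\quad(1\le j\le J),
\end{gather*}
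all of which vanish at $x^*$. The objective is
\begin{equation}\label{obj}
\varphi(x)=\sigma\Bigl(\psi(x)-\Lambda\sum_{i=1}^nx_i\Bigr),\qquad
\psi(x)=\sum_{j=1}^J\Bigl(\frac12u_j^2+\beta_js_j'+\mu s_j\Bigr)+\frac\mu2\norm{x-x^*}^2,
\end{equation}
where $\Lambda$ exceeds $\norm{\nabla\psi}_\infty$ on the ball. The slack variables come from the standard way of writing a Huber function as a quadratic program (see, e.g.,~\cite{MM}). They make the $j$th term act as a smoothed version of $f_j\max\{\ell_j,0\}$.

\begin{lemma}\label{lem:inst}
Up to an additive constant, \eqref{obj} is a LASSO objective with $1$-Lipschitz gradient, and $x^*$ is its unique minimizer over the unit $\ell_1$-ball. Let Assumption~\ref{ass} hold, let $x=x^k\ne x^*$ lie in the unit simplex, and put $g=\nabla\psi(x)$. Then
\begin{equation}\label{estsimp}
\cA(x)=\{i\colon x_i\le\epsilon\sigma(g_i-g^Tx)\},
\end{equation}
and $\tilde x$ is obtained by moving the mass of $\cA(x)$ to a variable with minimal $g_i$. Moreover, $x^+=x^{k+1}$ lies in the simplex, satisfies $\varphi(x^+)\le\varphi(\tilde x)\le\varphi(x)$, vanishes on $\cA(x)$, and has entries
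\begin{equation}\label{update}
x_i^+=\max\{0,\ \tilde x_i-h\tilde g_i+\nu\},\qquad i\in\cN(x).
\end{equation}
Here $\nu\in\R$, $\tilde g=\nabla\psi(\tilde x)$, and $h=\sigma m^k$ satisfies $\eta/\xi\le h\le1/2$.
\end{lemma}

\begin{proof}
Every strictly convex quadratic equals $\norm{Ax-b}^2$ up to a constant. Since $\norm{\nabla\ell_j}\le p_j$, the Hessian of $\psi$ has norm at most $(\sqrt2+\eta)^2+\mu\le3$, and $3\sigma\le1$. The gradient $\nabla\psi(x^*)$ is positive on the slack variables and zero elsewhere. Hence $\nabla\varphi(x^*)$ equals $-\sigma\Lambda$ on the support of $x^*$ and is smaller in absolute value elsewhere. So $x^*$ is the solution, and it is strictly complementary.

All entries of $\nabla\varphi$ are negative on the ball. This gives~\eqref{estsimp} and the description of $\tilde x$. It also shows that the entries of $\tilde x-m^k\nabla\varphi(\tilde x)$ on $\cN(x)$ are positive and sum to more than one. Their projection therefore lies in the simplex and has the form~\eqref{update}. Finally,
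\[
\varphi(\tilde x+d^k)\le\varphi(\tilde x)-(1-\tfrac32\sigma\overline m)\pi_k\le\varphi(\tilde x)-\gamma\pi_k,
\]
so the unit step is accepted. Monotonicity follows from Proposition~\ref{prop:known}(ii).
\end{proof}

\subsection{Behavior of the iterates}
The slopes of the smoothed terms, and their sum, are
\[
F_j=\min\bigl\{f_j,\ \omega_j^2\max\{\ell_j,0\}\bigr\}\quad(1\le j\le J),\qquad F_0=0,\qquad H=\sum_{j=1}^JF_j.
\]
If $i$ is the index of $s_j$, put $a_i=u_j$. If it is the index of $s_j'$, put $a_i=\beta_j-u_j$. The two values in a pair sum to $\beta_j>0$.

\begin{definition}\label{def:reg}
A point $x$ of the unit simplex is regular if the following hold.
\begin{enumerate}
\item[(R1)] $y\ge0$, the point is constant on each block and on $\cR$, and $x_i\ge x_i^*-y$ on $\cR$.
\item[(R2)] $D_j\ge-p_jy/1000$ for $0\le j<J$.
\item[(R3)] $D_0=S_0$, and $D_j\ge\min\{S_j,\ p_j(y-0.8\,\theta_j)/100\}$ for $1\le j<J$.
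\item[(R4)] $s_js_j'=0$ for all $j$. Every slack index $i$ has $a_i\ge-2H$, and $a_i\le H/2$ if $x_i>0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:forces}
A regular point vanishes on every block $B_l$ with $\theta_l\le y$. If $\theta_{j-1}\le y<\theta_j$ for some $1\le j\le J$, then $F_j=f_j$ and $f_j\le H\le\min\{10f_j,2f_1\}$.
\end{lemma}

\begin{proof}
The first claim follows from (R3), since $0.2\,p_l\theta_l/100=2S_{l-1}\ge S_l$ for $l\ge1$. If $\theta_{j-1}\le y<\theta_j$, then $D_{j-1}=S_{j-1}$ and $D_j\le S_j$. By~\eqref{rel}, $\ell_j\ge2\theta_j-y\ge\theta_1$, so $F_j=f_j$ by~\eqref{small}. For $1\le l\le j-3$, we have $\ell_l=2\theta_l-y\le2\theta_l-\theta_{l+2}<0$. Hence $H\le2f_{\max\{1,j-2\}}$, and the claim follows from $0.45f_l\le f_{l+1}\le f_l/2$.
\end{proof}

We next describe one iteration. A superscript $+$ denotes evaluation at the next iterate.

\begin{lemma}\label{lem:step}
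Let Assumption~\ref{ass} hold, and let the iterate $x$ be regular with $y<\theta_J$.
\begin{enumerate}
\item[(i)] A block that vanishes at $x$ lies in $\cA(x)$. So does a zero slack variable with $a_i\ge-H/2$. A slack variable in $\cA(x)$ has $a_i\ge-1.2H$ and $x_i=O(\xi hH)$.
\item[(ii)] We have $hH/2\le y^+-y\le2hH$, and $x^+$ satisfies (R1).
\item[(iii)] If $x^+$ does not vanish on $B_l$, then
\[
D_l^+-D_l=hp_l^2\bigl(\tfrac14F_l-\tfrac12F_{l+1}\bigr)+O(\xi hp_lH).
\]
\item[(iv)] A slack variable in $\cN(x)$ satisfies $x_i^+=\max\{0,\ x_i-ha_i+O(\xi hH)\}$.
\item[(v)] We have $\sum_j\omega_j|\ell_j^+-\ell_j|=O(\xi hH)$ and $H^+=H+O(\xi hH)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The gradient.} We first check that
\begin{equation}\label{track}
|u_j-F_j/\omega_j|\le2H.
\end{equation}
The number $F_j/\omega_j$ is the projection of $\omega_j\ell_j$ onto $[0,\beta_j]$. If $s_j=s_j'=0$, then $u_j=\omega_j\ell_j\in[-2H,\beta_j+2H]$ by (R4), and~\eqref{track} follows. If $s_j>0$, then $\omega_j\ell_j<u_j$, so that $0\le F_j/\omega_j\le\max\{u_j,0\}$. Since $|u_j|\le2H$ by (R4), \eqref{track} holds again. The case $s_j'>0$ is symmetric.

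Lemma~\ref{lem:forces} gives $H\ge f_J$, so $\mu\le\eta H/p$. Differentiating~\eqref{obj} and using~\eqref{rel} and~\eqref{track}, we find
\begin{equation}\label{grad}
g_i=\begin{cases}
-H+O(\eta H),& i=1,\\
\frac14F_l-\frac12F_{l+1}+O(\eta H/p_l),& i\in B_l,\\
a_i+O(\eta H),& i\text{ a slack index},\\
O(\eta H/p),& i\in\cR.
\end{cases}
\end{equation}

\textit{The estimate.} By~\eqref{grad} and (R4), $|g_i|\le3H$ whenever $x_i>0$. Since $x_1\ge0.99$, we get $|g^Tx-g_1|\le0.06H$, and hence
\[
-1.1H\le g^Tx\le-0.9H.
\]
By~\eqref{estsimp}, a zero variable with $g_i\ge-0.9H$ is in $\cA(x)$. Conversely, every $i\in\cA(x)$ has $g_i\ge-1.1H$ and $x_i\le5H/n$. Block variables have $g_i\ge-0.6H$, and $1/n\le\eta\le\xi h$. This proves~(i). It also shows, with (R4), that $|g_i|\le3H$ on $\cN(x)$.

Both $y$ and $H$ are at most $1/(400n)$. By (R1), $x_i\ge1/(400n)\ge H$ on $\cR$. Thus $\cR\cup\{1\}\subseteq\cN(x)$, and $\norm{\tilde x-x}_1\le10\eta H$. The variable that receives the mass has $g_i\le g_1$, so it is $x_1$ or a slack variable. Each $u_j$ changes by $O(\eta H)$ between $x$ and $\tilde x$. Therefore~\eqref{grad} also holds for $\tilde g$, with $H$, $F_l$ and $a_i$ still evaluated at $x$.

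\textit{The projection.} By~\eqref{grad} and~\eqref{sizes},
\[
G:=\sum_{i\in\cN(x)\setminus\cR}|\tilde g_i|=O\bigl((J+p^2+Jp)H\bigr)=O(JpH),\qquad
\frac{G}{|\cR|}=O(\eta H/p).
\]
The increments $x_i^+-\tilde x_i=\max\{-\tilde x_i,\nu-h\tilde g_i\}$, $i\in\cN(x)$, sum to zero. They have a common value $w$ on $\cR$.

If $\nu\ge0$, each increment outside $\cR$ is at least $-h|\tilde g_i|$. Thus $\nu-h\tilde g_i\le w\le hG/|\cR|$ on $\cR$. If $\nu<0$, each increment outside $\cR$ is at most $h|\tilde g_i|$. Thus $w\ge-hG/|\cR|>-\tilde x_i$ on $\cR$, so that $w=\nu-h\tilde g_i$ there. In both cases,
\begin{equation}\label{shift}
\nu=O(h\eta H/p).
\end{equation}

We now insert~\eqref{grad} and~\eqref{shift} into~\eqref{update} and use $\eta\le\xi h$. This gives (iii), (iv) and $y^+-y=hH(1+O(\xi))$. The variables in $\cR$ change by $O(\xi hH)$, which is less than $y^+-y$. All variables of one block are treated identically, as are those of $\cR$. This proves~(ii).

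Finally, every block variable changes by $O(H)$, so $\ell_j^+-\ell_j=O(p_j^2H)$. Then (v) follows from~\eqref{rel} and $|F_j^+-F_j|\le\omega_j^2|\ell_j^+-\ell_j|$.
\end{proof}

\begin{proposition}\label{prop:reg}
Let Assumption~\ref{ass} hold. If an iterate $x$ is regular and $y<\theta_J$, then $x^+$ is regular.
\end{proposition}

\begin{proof}
Items (i)--(v) refer to Lemma~\ref{lem:step}. Property (R1) is part of~(ii).

\textit{Property (R2).} If $x^+$ vanishes on $B_l$, there is nothing to prove. Otherwise, let $Z=D_l+p_ly/1000\ge0$. By (R2) for $l+1$, or by $D_J=0$,
\[
\ell_{l+1}\le\tfrac12D_l+p_{l+1}y/4000\le Z/2.
\]
Hence $hp_l^2F_{l+1}/2\le p_l^2\omega_{l+1}^2Z\le Z$. From (ii) and (iii),
\[
Z^+\ge hp_lH\Bigl(\frac1{2000}-O(\xi)\Bigr)\ge0.
\]

\textit{Property (R3).} Let $\theta_{j-1}\le y<\theta_j$. The blocks $B_l$ with $l<j$ vanish at $x$, and by (i) they vanish at $x^+$.

Suppose that $j<J$ and that $x^+$ does not vanish on $B_j$. By (i), neither does $x$. So $D_j<S_j$, and (R3) gives $D_j\ge p_j(y-0.8\,\theta_j)/100$. By Lemma~\ref{lem:forces} and~\eqref{rel},
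\[
\tfrac14F_j-\tfrac12F_{j+1}\ge\frac{f_j}{4p_j}\ge\frac H{40p_j}.
\]
Thus (iii) and (ii) give $D_j^+-D_j\ge hp_jH/50\ge p_j(y^+-y)/100$, as required.

For $l>j$, we have $y^+\le\theta_j+2f_1\le0.7\,\theta_l$ by~\eqref{rel} and~\eqref{small}. Property (R2) at $x^+$ then gives
\[
D_l^+\ge-p_l\theta_l/1000\ge p_l(y^+-0.8\,\theta_l)/100.
\]

\textit{Property (R4).} Fix a pair of slack variables. One of them, with index $i'$, is zero and has $a_{i'}\ge-H/2$. Indeed, if one variable is positive, we take its partner, and otherwise we take one with $a_{i'}>0$. By (i), $i'\in\cA(x)$, so $x_{i'}^+=0$. By (v), the other index $i$ satisfies
\begin{equation}\label{aplus}
a_i^+-a_i=x_i^+-x_i+O(\xi hH).
\end{equation}
If $i\in\cA(x)$, both variables vanish at $x^+$. By (i) and~\eqref{aplus}, $a_i^+$ and $a_{i'}^+$ are at least $-1.2H-O(\xi H)\ge-2H^+$.

If $i\in\cN(x)$, then $-2H\le a_i\le H/2$ by (R4) and (i). From (iv), (v) and~\eqref{aplus},
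\[
a_i^+\ge(1-h)a_i-O(\xi hH)\ge-2(1-h)H-O(\xi hH)\ge-2H^+.
\]
If $x_i^+>0$, the same relations give $a_i^+\le(1-h)H/2+O(\xi hH)\le H^+/2$. If $x_i^+=0$, then $a_i^+\le a_i+O(\xi H)\le H^+$. In both cases, $a_{i'}^+\ge-a_i^+\ge-H^+$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:lower}
There are constants $c_2,n_0,t_0>0$, depending only on $\gamma,\underline m,\overline m$, with the following property. For all $n\ge n_0$ and $t\ge t_0$, there exist a LASSO problem over the unit $\ell_1$-ball of $\R^n$, with $1$-Lipschitz gradient and a unique solution $x^*$, and a feasible point $x^0$ with $r=\norm{x^0-x^*}_1>0$, such that every run of \AS\ from $x^0$ under Assumption~\ref{ass} has an iteration
\[
k^*\ge\exp\bigl(c_2(t+n^{1/3}t^{2/3})\bigr)
\]
for which
\[
\varphi(x^k)-\varphi^*>e^{-t}r^2\quad\text{for all }k\le k^*,\qquad
\norm{x^{k^*}-x^*}\ge r\exp\bigl(c_2n^{1/3}\min\{t,n\}^{2/3}\bigr).
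\]
The instance does not depend on $\epsilon$, $\delta$, $n_m$, the choice of $m^k\in[\underline m,\overline m]$, or the way ties are broken in~\eqref{tilde}.
\end{theorem}

\begin{proof}
Consider the instance~\eqref{obj}. To obtain $x^0$ from $x^*$, set the block $B_0$ to zero, set $s_1'=\omega_1S_0/2-\beta_1$, and spread the remaining mass $S_0-s_1'$ evenly over $\cR$. By~\eqref{rel} and~\eqref{small}, $0<s_1'<S_0$. Hence $r=2S_0$. At $x^0$ we have $y=0$, $D_0=S_0$, $D_j=0$ for $j\ge1$, $u_1=\beta_1$, and $u_j=0$ for $j\ge2$. So $x^0$ is regular.

By Proposition~\ref{prop:reg} and Lemmas~\ref{lem:forces} and~\ref{lem:step}, as long as $y<\theta_J$ the next iterate is regular, and $y$ increases by an amount between $\sigma\underline mf_J/2$ and $2f_1$. A regular point differs from $x^*$, so the algorithm does not stop. Therefore there is a first iteration $k^*$ with $y\ge\theta_J$. The point $x^{k^*}$ is regular and has $y\le2\theta_J$. By~\eqref{rel},
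\begin{equation}\label{count}
k^*\ge\frac{\theta_J}{2f_1}\ge\frac{1.5^{J-1}}{82\,\zeta},\qquad
\norm{x^{k^*}-x^*}\ge\theta_J\ge\frac{1.5^{J-1}}{82}\,r.
\end{equation}

We next bound the error at $x^{k^*}$. On the simplex, $\varphi-\varphi^*=\sigma\psi$, and every term of $\psi$ is non-negative. The block $B_{J-1}$ vanishes at $x^{k^*}$, so $\ell_J\ge S_{J-1}/2-2\theta_J$. Using $u_J^2/2\ge\beta_Ju_J-\beta_J^2/2$, together with~\eqref{small} and~\eqref{rel}, we obtain
\[
\psi(x^{k^*})\ge\tfrac12u_J^2+\beta_Js_J'\ge f_J\ell_J-\frac{f_J^2}{2\omega_J^2}
\ge f_J\Bigl(\frac{S_{J-1}}2-3\theta_J\Bigr)\ge\frac{f_JS_{J-1}}4.
\]
Since $\sum_{j=1}^{J-1}1/p_j\le1/200+J/p$ and $1-s\ge e^{-2s}$ for $0\le s\le1/2$,
\[
f_JS_{J-1}=\zeta S_0^2\prod_{j=1}^{J-1}\Bigl(1-\frac1{p_j}\Bigr)\Bigl(1-\frac{4000}{p_j}\Bigr)
\ge\zeta S_0^2\,e^{-41-8002J/p}.
\]
The objective is non-increasing by Lemma~\ref{lem:inst}, and $J\ge p$. Hence
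\begin{equation}\label{gap}
\varphi(x^k)-\varphi^*\ge\sigma\zeta\,e^{-10^4J/p}\,r^2,\qquad k\le k^*.
\end{equation}

It remains to choose the parameters. Let $\bar t=\min\{t,n\}$ and $c=\eta/(2\cdot40001^2)$, and take
\[
\zeta=\zeta_0e^{-t/2},\qquad p=\bigl\lceil40000\,(n/\bar t)^{1/3}\bigr\rceil,\qquad
J=\bigl\lfloor c\,n^{1/3}\bar t^{\,2/3}\bigr\rfloor.
\]
Then $2Jp^2\le\eta n$, and $p\le J$ when $n_0$ and $t_0$ are large enough. So~\eqref{sizes} holds. Moreover, $10^4J/p\le t/4$. The right-hand side of~\eqref{gap} is thus at least $\sigma\zeta_0e^{-3t/4}r^2$, which exceeds $e^{-t}r^2$ when $t_0$ is large enough. Finally, \eqref{count} gives $k^*\ge e^{t/2}\,1.5^{J-1}$ and the stated bound on the distance. The bound on $k^*$ follows, since $n^{1/3}t^{2/3}\le t$ when $t>n$.
\end{proof}

\begin{remark}
The analysis of each iteration uses only the value of $\epsilon$ at that iteration. Theorem~\ref{th:lower} therefore remains true if an admissible $\epsilon$ is decreased adaptively during the run.
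\end{remark}

\section{Conclusions}\label{sec:conc}
Theorems~\ref{th:upper} and~\ref{th:lower} determine, up to constants in the exponent, how many iterations \AS\ needs on convex problems when accuracy is measured against the initial $\ell_1$-distance. For fixed parameters, neither inequality in~\eqref{pg} extends to \AS, even with an additional factor polynomial in $n$ and even for LASSO problems.

In the hard instances, the objective decreases monotonically and every unit step is accepted. The loss is due to variables that the estimate keeps at zero although they are positive at the solution. The instances are ill-conditioned, the constants are large, and the construction uses the fixed safeguards on the stepsize. The results thus describe the worst case and do not conflict with the good numerical behavior reported in~\cite{CDLR}.

\end{document}
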